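# STRONG CONSISTENCY OF FRÉCHET SAMPLE MEANS: A PROOF BY COMPACT ANNULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the Bhattacharya–Patrangenaru theorem on the strong consistency of Fréchet sample mean sets, for i.i.d. observations with a finite second moment in a metric space whose closed bounded subsets are compact. Each point which is not a mean is shown to be the center of a compact annulus that misses this point and, almost surely, eventually contains all sample means. The finite intersection property then yields the theorem. The only probabilistic tool is the strong law for real random variables. On the same spaces, the method also gives the known extension to convex increasing losses with integrable increments.

*AMS 2020 subject classifications.* Primary 62R20; secondary 60F15, 62H11.

*Key words and phrases.* Fréchet mean, intrinsic mean, extrinsic mean, strong consistency, finite intersection property.

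## 1. Introduction.

This article gives an elementary proof of the consistency theorem of Bhattacharya and Patrangenaru (2003), Theorem 2.3, on which large sample inference for means on manifolds rests. The results are summarized first, and the argument is then compared with earlier ones.

Call a metric space $(M,d)$ *proper* if its closed bounded subsets are compact. Let $Q$ be a probability measure on such a space, with $F(p)=\int d^2(p,x)\,Q(dx)$ finite. The theorem asserts that, almost surely, every $\varepsilon$-neighborhood of the set of minimizers of $F$ eventually contains all minimizers of the empirical version of $F$ based on an i.i.d. sample. It is proved in full as Theorem 2.1.

The idea is to locate the sample means by their distance from a point $q$ which is *not* a mean. A single inequality bounds this distance from above and from below. The upper bound confines the sample means to a compact set, and the lower bound keeps them away from $q$. Finitely many such points $q$ suffice.

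Proposition 2.2 records the deterministic content of this argument. Theorem 3.1 applies the method to convex increasing losses with integrable increments, which for the squared distance lowers the requirement to a first moment. Section 4 specializes to intrinsic and extrinsic means on manifolds. Theorems 2.1 and 3.1 are known, and the contribution lies in their proofs.

Earlier work begins with Ziezold (1977), who showed in separable spaces that cluster points of sample means are means, and Sverdrup-Thygeson (1981), who treated compact spaces. The proofs known to us for proper spaces follow three routes.

(i) *Uniform convergence.* Bhattacharya and Patrangenaru (2003) show that the mean set is nonempty and compact, prove a uniform strong law on compact sets, exclude distant points, and bound $F$ away from its minimum on the remaining region. Aveni, Bladt and Mukherjee (2024) develop this scheme for general losses.

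(ii) *Epi-convergence.* Schötz (2022) identifies the cluster points of sample means by the ergodic theorem of Korf and Wets (2001). He then proves that the sample means are bounded and passes to subsequences.

(iii) *Convergence of measures.* Le Gouic and Loubes (2017), Evans and Jaffe (2024) and Jaffe (2024) establish continuity of the mean set as a function of the measure. The shortest version we know is Lemma 2.1 of Huckemann and Lytchak (2026), stated there for unique means. It uses the triangle inequality for the Wasserstein distance $W_2$, first for boundedness and then to identify a cluster point. To deduce consistency one must also know that the empirical measures converge to $Q$ in $W_2$, which is usually obtained from Varadarajan (1958) and Villani (2009), Theorem 6.9. That fact already contains a uniform strong law for $F^{1/2}$ on all of $M$.

The proof below needs no convergence theorem for random functions or measures, and it has no separate boundedness step. It uses neither nets nor dense sets nor subsequences. It does not even use the continuity of $F$ or the existence of a minimizer.

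Its ingredients have precedents. Inequality (2.2) is equivalent to (2.14) of Bhattacharya and Patrangenaru (2003), who apply it at one center, a population mean, and only to exclude distant points. Its analogue for first powers is the rule by which Newling and Fleuret (2017) discard candidates in computing a medoid. The reduction to finitely many strong laws by compactness goes back to Wald (1949), who works with local envelopes of the criterion and treats a neighborhood of infinity separately. What we have not found elsewhere is the observation that (2.2), applied at every point outside the mean set, proves the whole theorem.

## 2. Consistency of Fréchet sample means on a proper metric space.

Let $X_1,X_2,\dots$ be i.i.d. random variables on $(\Omega,\mathcal A,P)$ with values in a metric space $(M,d)$ and with common Borel distribution $Q$. For $A\subset M$, write $A^\varepsilon$ for the union of the open balls of radius $\varepsilon$ centered at points of $A$.

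DEFINITION 2.1. For $p\in M$ put

$$
f(p)=\Big(\int d^2(p,x)\,Q(dx)\Big)^{1/2},\qquad f_n(p)=\Big(\frac1n\sum_{j=1}^n d^2(p,X_j)\Big)^{1/2}. \tag{2.1}
$$

The *Fréchet mean set* $C$ and the *Fréchet sample mean set* $C_n$ consist of the minimizers of $f$ and of $f_n$, respectively. When $C$ is a single point, that point is the *Fréchet mean* of $Q$.

Since $f=F^{1/2}$, these are the usual definitions.

THEOREM 2.1 [Bhattacharya and Patrangenaru (2003)]. *Let $(M,d)$ be proper and let $f$ be finite on $M$.*

(a) *There is a $P$-null set $N$ such that, for every $\omega\notin N$ and every $\varepsilon>0$, one has $C_n(\omega)\subset C^\varepsilon$ for all sufficiently large $n$.*

(b) *If $C=\{\mu\}$, then every measurable choice $m_n\in C_n$ converges to $\mu$ almost surely.*

PROOF. For any $m,q\in M$ one has $|d(q,X_j)-d(m,q)|\le d(m,X_j)$ for each $j$. Taking root mean squares over $j\le n$ and using the reverse triangle inequality for the Euclidean norm on $\mathbb R^n$, we get

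$$
|f_n(q)-d(m,q)|\le f_n(m). \tag{2.2}
$$

Let $q\notin C$. Since $q$ does not minimize $f$, there are a point $p$ and a number $s$ with $f(p)<s<f(q)$. The annulus

$$
S_q=\{m\in M:\ |f(q)-d(m,q)|\le s\} \tag{2.3}
$$

is closed and bounded, hence compact, and $q\notin S_q$ because $f(q)>s$. Every $m\in C_n$ satisfies $f_n(m)\le f_n(p)$, so by (2.2),

$$
|f(q)-d(m,q)|\le f_n(p)+|f_n(q)-f(q)|\qquad \forall\, m\in C_n. \tag{2.4}
$$

By the strong law of large numbers (SLLN) for $d^2(p,X_j)$ and $d^2(q,X_j)$, the right side tends almost surely to $f(p)<s$. Thus, almost surely, $C_n\subset S_q$ for all large $n$.

Fix $\varepsilon>0$ and let $K$ be the closed set $M\setminus C^\varepsilon$, which we may assume nonempty. The compact sets $K\cap S_q$, $q\in K$, have no common point, since each $q\in K$ is missing from $S_q$. Hence there are finitely many $q_1,\dots,q_r\in K$ with

$$
K\cap S_{q_1}\cap\dots\cap S_{q_r}=\varnothing. \tag{2.5}
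$$

Almost surely, for all large $n$, the set $C_n$ lies in each of these $r$ annuli and therefore misses $K$. The union of the exceptional null sets for $\varepsilon=1,\frac12,\frac13,\dots$ serves as $N$ in (a). Part (b) is (a) with $C=\{\mu\}$. $\square$

This completes the proof of the main theorem. The rest of the article consists of complements.

REMARK 2.1. The facts that $C$ is nonempty and compact were not needed, and they follow from the argument. The function $f_n$ is continuous and $f_n(p)\ge n^{-1/2}d(p,X_1)$, so $C_n\ne\varnothing$ by properness. Part (a) then forces $C\neq\varnothing$. Next, the derivation of (2.2), carried out in $L^2(Q)$, gives $|f(q)-d(m,q)|\le f(m)$. With $\sigma=\inf f$, it follows that

$$
C=\bigcap_{q\in M}\{m:\ |f(q)-d(m,q)|\le\sigma\},
$$

where the inclusion $\supset$ is seen by taking $q=m$. Thus the mean set is itself an intersection of compact annuli.

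REMARK 2.2. Independence entered only through the SLLN. By Birkhoff's theorem, the proof applies unchanged to a stationary ergodic sequence with marginal distribution $Q$. It also applies to the sets $\{m: f_n(m)\le\inf f_n+\delta_n\}$ with $0\le\delta_n\to0$, on adding $\delta_n$ to the right side of (2.4).

The points used in the proof do not depend on the sample. This gives the following statement.

PROPOSITION 2.2. *Let $(M,d)$ be proper, let $f$ be finite, and let $\varepsilon>0$. There are a finite set $A\subset M$ and a number $\eta>0$, depending on $Q$ and $\varepsilon$, such that $C_n\subset C^\varepsilon$ whenever $|f_n(a)-f(a)|\le\eta$ for all $a\in A$.*

PROOF. We may assume $C^\varepsilon\neq M$. Let $p_i,s_i$ be the point and the number chosen for $q_i$ in (2.5). Take $A=\{p_1,q_1,\dots,p_r,q_r\}$ and $\eta=\frac12\min_i\,(s_i-f(p_i))$. For each $i$, the right side of (2.4) is then at most $f(p_i)+2\eta\le s_i$. So $C_n\subset S_{q_i}$ for all $i$, and (2.5) applies. $\square$

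## 3. Convex losses and weaker moment conditions.

The last paragraph of the proof of Theorem 2.1 uses only the following property of $C$ and $C_n$.

(S) *For each $q\notin C$ there is a nonrandom compact set $S_q$ with $q\notin S_q$ such that, almost surely, $C_n\subset S_q$ for all large $n$.*

We verify (S) for a general convex loss. Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\varphi(0)=0$. Assume that for some $z\in M$,

$$
\int\big\{\varphi(d(z,x)+t)-\varphi(d(z,x))\big\}\,Q(dx)<\infty\qquad\forall\, t>0. \tag{3.1}
$$

Then (3.1) holds with any $q\in M$ in place of $z$. Indeed, the increments of $\varphi$ are nondecreasing, so the integrand for $(q,t)$ is at most the integrand for $(z,\,t+d(q,z))$.

For $t\in\mathbb R$ and $u\ge0$ set $\psi(t,u)=\varphi(|u-t|)-\varphi(u)$. This function is convex in $t$ and vanishes at $t=0$, so $\psi(t,u)\ge-\psi(-t,u)$. For $t\ge0$ also $\psi(t,u)\le\psi(-t,u)$. By (3.1), therefore, $\psi(t,d(q,\cdot))$ is $Q$-integrable for all $t$ and $q$. The triangle inequality gives

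$$
\psi\big(d(m,q),d(q,x)\big)\le\varphi(d(m,x))-\varphi(d(q,x))\le\psi\big(-d(m,q),d(q,x)\big). \tag{3.2}
$$

In particular, the integral in the next definition is finite.

DEFINITION 3.1. The *$\varphi$-mean set* $C_\varphi$ is the set of minimizers of

$$
G(p)=\int\big\{\varphi(d(p,x))-\varphi(d(z,x))\big\}\,Q(dx).
$$

The *sample $\varphi$-mean set* $C_{\varphi,n}$ is the set of minimizers of $G_n(p)=\frac1n\sum_{j=1}^n\varphi(d(p,X_j))$.

The following result is the consistency assertion, for a single loss, of Theorem 3.3 in Aveni, Bladt and Mukherjee (2024). For powers of the distance it is due to Schötz (2022).

THEOREM 3.1. *Let $(M,d)$ be proper, let $\varphi$ be as above, and assume (3.1). Then, almost surely, for every $\varepsilon>0$ one has $C_{\varphi,n}\subset C_\varphi^{\,\varepsilon}$ for all sufficiently large $n$.*

PROOF. Let $q\notin C_\varphi$, and choose $p$ with $\Delta:=G(q)-G(p)>0$. Define

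$$
h(t)=\int\psi(t,d(q,x))\,Q(dx),\qquad h_n(t)=\frac1n\sum_{j=1}^n\psi(t,d(q,X_j)).
$$

For each $u$, as $t\uparrow\infty$, the ratio $\psi(t,u)/t$ increases to $\lim_{t\to\infty}\varphi(t)/t\in(0,\infty]$. By monotone convergence, $h(R)>0$ for some $R>0$. Put $b=h(-1)+1>0$. Three applications of the SLLN show that, almost surely, for all large $n$,

$$
h_n(R)>0,\qquad h_n(-1)<b,\qquad G_n(p)-G_n(q)<-\Delta/2 .
$$

For such $n$, let $m\in C_{\varphi,n}$ and $t=d(m,q)$. By (3.2),

$$
h_n(t)\le G_n(m)-G_n(q)\le G_n(p)-G_n(q)<-\Delta/2. \tag{3.3}
$$

Now $h_n$ is convex and $h_n(0)=0$. Hence $h_n>0$ on $[R,\infty)$, and $h_n(t)\ge-t\,h_n(-1)\ge-tb$. With (3.3), these facts give $\Delta/(2b)<t<R$. So (S) holds for $C_\varphi$ and $C_{\varphi,n}$, with

$$
S_q=\{m:\ \Delta/(2b)\le d(m,q)\le R\}.
$$

The last paragraph of the proof of Theorem 2.1 now applies. $\square$

EXAMPLE 3.1. For $\varphi(u)=u^\alpha$ with $\alpha\ge1$, one has $(u+t)^\alpha-u^\alpha\le\alpha t(u+t)^{\alpha-1}$. Thus (3.1) holds if $d(z,X_1)$ has a finite moment of order $\alpha-1$. Means ($\alpha=2$) require only a first moment, and medians ($\alpha=1$) require none.

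## 4. Intrinsic and extrinsic means on manifolds.

It remains to choose the distance.

EXAMPLE 4.1. Let $M$ be a complete connected Riemannian manifold with geodesic distance $d_g$. By the Hopf–Rinow theorem [do Carmo (1992), Chapter 7], $(M,d_g)$ is proper. Suppose that $\int d_g^2(p,x)\,Q(dx)$ is finite for all $p$ and has a unique minimizer, the *intrinsic mean*. By Theorem 2.1, every measurable choice of intrinsic sample means converges to it almost surely.

EXAMPLE 4.2. Let $j:M\to\mathbb R^k$ be an embedding with closed image. Then $d(p,q)=\|j(p)-j(q)\|$ makes $M$ a proper metric space. Suppose that $j(X_1)$ is integrable, with mean $\mu$. For $\varphi(u)=u^2$, condition (3.1) holds, and expanding the squares gives

$$
G(p)=\|j(p)-\mu\|^2-\|j(z)-\mu\|^2 .
$$

If $j(M)$ has a unique point nearest to $\mu$, its preimage is the *extrinsic mean*, and it is the only point of $C_\varphi$. Likewise, $j(C_{\varphi,n})$ is the set of points of $j(M)$ nearest to the average of $j(X_1),\dots,j(X_n)$. By Theorem 3.1, every measurable choice of extrinsic sample means converges almost surely to the extrinsic mean. This recovers Theorem 3.4(b) of Bhattacharya and Patrangenaru (2003), with no appeal to the structure of the set of focal points.

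## REFERENCES

AVENI, A., BLADT, M. and MUKHERJEE, S. (2024). Uniform consistency of generalized Fréchet means. arXiv:2408.07534 (revised version).

BHATTACHARYA, R. and PATRANGENARU, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. *Ann. Statist.* **31** 1–29.

DO CARMO, M. P. (1992). *Riemannian Geometry*. Birkhäuser, Boston.

EVANS, S. N. and JAFFE, A. Q. (2024). Limit theorems for Fréchet mean sets. *Bernoulli* **30** 419–447.

HUCKEMANN, S. F. and LYTCHAK, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.

JAFFE, A. Q. (2024). Fréchet means in infinite dimensions. arXiv:2410.17214.

KORF, L. A. and WETS, R. J.-B. (2001). Random lsc functions: An ergodic theorem. *Math. Oper. Res.* **26** 421–445.

LE GOUIC, T. and LOUBES, J.-M. (2017). Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* **168** 901–917.

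NEWLING, J. and FLEURET, F. (2017). A sub-quadratic exact medoid algorithm. In *Proceedings of the 20th International Conference on Artificial Intelligence and Statistics*. arXiv:1605.06950.

SCHÖTZ, C. (2022). Strong laws of large numbers for generalizations of Fréchet mean sets. *Statistics* **56** 34–52.

SVERDRUP-THYGESON, H. (1981). Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. *Ann. Statist.* **9** 141–145.

VARADARAJAN, V. S. (1958). On the convergence of sample probability distributions. *Sankhyā* **19** 23–26.

VILLANI, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

ZIEZOLD, H. (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In *Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes* **A** 591–602. Reidel, Dordrecht.
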